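\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}
\newcommand{\step}[1]{\medskip\noindent$\bullet$ \textit{#1.}}
\newcommand{\assume}[1]{\medskip\noindent\textbf{Assumption #1.}}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\fin}{\hfill$\square$\medskip}

\begin{document}

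\begin{center}
{\Large\textbf{Optimal rates for kernel SAVE with spatially dependent data}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.} We estimate the matrix of sliced average variance
estimation (SAVE) from $n$ observations of a strongly mixing random field on
$\mathbb{Z}^L$, using a rank-based kernel estimator that is jackknifed over
separated strips. Its error bound and its root-$n$ asymptotic normality require
neither a mixing rate, nor a density for the response, nor bounded predictors.
For smoothness $s\le1/2$ and mixing rate $t^{-\theta}$, we prove that the
minimax exponent is $\min\{\frac12,\,2s,\,\frac{2s}{2s+1}(1+\frac\theta L)\}$
and that the estimator attains it.

\medskip
\noindent\textbf{AMS subject classifications:} 62G05, 62G20, 62M40.

\noindent\textbf{Key words:} SAVE; kernel estimator; spatial data; jackknife;
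minimax rate.

\section{Introduction}

In the model of Li \cite{Li}, a real response $Y$ is linked to a predictor
$X\in\R^d$ by
\begin{equation}\label{model}
Y=g(\beta_1^TX,\dots,\beta_N^TX,\varepsilon),
\end{equation}
with $N<d$, an unknown function $g$ and a noise $\varepsilon$ independent of
$X$. The span of the $\beta_j$'s is the effective dimension reduction (EDR)
space. Sliced inverse regression (SIR, \cite{Li}) and SAVE \cite{CW} recover it
from the eigenvectors of a matrix, denoted by $\Gamma$ in the case of SAVE. For
independent data, root-$n$ asymptotic normality is known for kernel SIR
\cite{ZF}, for kernel SAVE \cite{ZZ}, and for a bias-corrected sliced SAVE
\cite{LZ} under a variation condition that corresponds to a H\"older exponent
above $3/4$. For spatial data, SIR was studied in \cite{LY} and, with functional
predictors, in \cite{CL}.

The closest work is that of Affossogbe, Nkiet and Ogouyandjou \cite{ANO}. They
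assume bounded predictors, $k\ge3$ derivatives, a tail condition on the density
of $Y$, and a mixing rate $\chi(t)=O(t^{-\theta})$ with $\theta>2L$. Their
Theorem 3.1 bounds the error of kernel SAVE by a sum led by
$O_p(\phi_n/e_n)$, where $\phi_n=b^k+b^{-1}(\log n/n)^{1/2}$, $b$ is the
bandwidth and $e_n\to0$ is a trimming level. As they require $nb^3/\log n\to0$,
this bound is of larger order than $n^{-1/6}$. (Their Corollary 3.2 states a
root-$n$ rate, but its proof uses $\sqrt n\,\phi_n/e_n\to0$, which cannot hold.)

In this paper we keep their mixing condition, drop the requirement on its rate,
and modify the estimator. For smoothness $s\le 1/2$ we obtain the bound
\[
O_p\Big(n^{-1/2}+b^{2s}+\frac{\chi(\ell)}{nb}\Big),
\]
where $\ell$ can be taken proportional to the diameter of the observation
region. It yields root-$n$ normality for every $\chi\downarrow0$ if $s=1/2$, and
for $\chi(t)=O(t^{-\theta})$ if $s>\max\{1/4,L/(2L+4\theta)\}$. This includes
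all the distributions for which the bound of \cite{ANO} tends to zero. We also
prove a lower bound, which shows that the threshold is sharp and gives the
minimax exponent for all $0<s\le1/2$ and $\theta>0$.

Several ingredients are borrowed. Bradley \cite{B93} showed that this mixing
condition controls maximal correlations. Smoothing on the rank scale is due to
Yang \cite{Yang} and Stute \cite{Stute}. Our weights are those of the
generalized jackknife \cite{SGO}, and they produce multilinear corrections of the
kind used for independent data in \cite{RLTV,CK}. Also for independent data, the
threshold $1/4$ is classical for quadratic functionals \cite{BR}, and the rate
$n^{-2s}$ occurs in variance estimation with fixed design \cite{WBCL}; see
\cite{AL} for rough random designs. The main new point is that dependence costs
only the bias $\chi(\ell)/(nb)$, and that this cost is unavoidable.

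Section 2 defines the estimator, Section 3 contains the assumptions and results,
and Section 4 the proofs.

\section{Jackknifed kernel estimation of SAVE from spatial data}

Let $\Sigma=\Cov(X)$, $Z=\Sigma^{-1/2}(X-\E X)$, $r(Y)=\E(Z|Y)$,
$R(Y)=\E(ZZ^T|Y)$ and $V(Y)=R(Y)-r(Y)r(Y)^T$. The SAVE matrix is
\[
\Gamma=\E[D(Y)^2],\qquad D(Y)=I_d-V(Y).
\]
A strictly stationary field $W_\bi=(X_\bi,Y_\bi)$, $\bi\in\mathbb{Z}^L$, whose
marginal law is that of $(X,Y)$, is observed on
$\mathcal{I}_\bn=\prod_{l=1}^L\{1,\dots,n_l\}$. We put $n=n_1\cdots n_L$, label
the axes so that $n_1=\max_ln_l$, and take limits as $\min_ln_l\to\infty$. With
$\overline X$ and $\widehat\Sigma$ the sample mean and covariance, let
$\widehat Z_\bi=\widehat\Sigma^{-1/2}(X_\bi-\overline X)$.

Given a fixed integer $M$ and an integer gap $\ell=\ell_\bn$, consider the strips
\[
B_a=\{\bi\in\mathcal{I}_\bn:(a-1)\lfloor n_1/M\rfloor<i_1\le
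a\lfloor n_1/M\rfloor-\ell\},\qquad a=1,\dots,M.
\]
For a nonempty $E\subset\{1,\dots,M\}$, let $B_E=\bigcup_{a\in E}B_a$, and let
$F_E$ be the empirical distribution function of $(Y_\bi)_{\bi\in B_E}$. For a
kernel $K$ and a bandwidth $b=b_\bn$, put
\begin{gather*}
\big(\widehat r_E(y),\widehat R_E(y)\big)=\frac1{|B_E|\,b}\sum_{\bi\in B_E}
K\Big(\frac{F_E(Y_\bi)-F_E(y)}b\Big)
\big(\widehat Z_\bi,\widehat Z_\bi\widehat Z_\bi^T\big),\\
\widehat\Gamma_E=\frac1{|B_E|}\sum_{\bi\in B_E}
\big(I_d-\widehat R_E(Y_\bi)+\widehat r_E(Y_\bi)\widehat r_E(Y_\bi)^T\big)^2 .
\end{gather*}
This is kernel SAVE on the rank scale, where no density estimate and no trimming
are needed. Our estimator is
\begin{equation}\label{est}
\widehat\Gamma_\bn=\sum_{E\ne\emptyset}w_E\,\widehat\Gamma_E,\qquad
w_E=\frac{(-1)^{M-|E|}\,|E|^M}{M!}.
\end{equation}

\section{Assumptions and asymptotic results}

Norms of vectors and matrices are Euclidean. Let $F$ be the distribution function
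of $Y$. Put $\mm(u)=(1,r(F^{-1}(u)),R(F^{-1}(u)))$ for $0<u<1$, and $\mm(u)=0$
otherwise.

\assume{3.1} $\|\Sigma^{-1}\|\le A$, and $\E\|X\|^q\le A_q<\infty$ for every
$q\ge1$.

\assume{3.2} $F$ is continuous and, for some $s\in(0,1/2]$ and all $|x|\le1$,
\[
\int_\R\big(1+\|\mm(u)\|+\|\mm(u+x)\|\big)^2\,\|\mm(u+x)-\mm(u)\|^2\,du
\le A|x|^{2s}.
\]

\assume{3.3} Let $\cB(S)=\sigma(W_\bi,\bi\in S)$. For some nonincreasing function
$\chi$ tending to $0$ and all disjoint $S,S'\subset\mathbb{Z}^L$,
\[
\sup_{G\in\cB(S),\,G'\in\cB(S')}
|\mathbb{P}(G\cap G')-\mathbb{P}(G)\mathbb{P}(G')|\le\chi(\dist(S,S')).
\]

\assume{3.4} $K$ is a symmetric $C^\infty$ density on $\R$ vanishing outside
$[-1,1]$.

\assume{3.5} For some $\gamma\in(0,1/2]$, $n^{-1+\gamma}\le b\le n^{-\gamma}$ and
$M>4+1/\gamma$. Moreover $\ell\to\infty$ and $\ell\le n_1/(2M)$.

\medskip
Assumption 3.3 is the mixing condition of \cite{ANO}. It has no factor depending
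on the sizes of $S$ and $S'$, and our proofs use this. Assumption 3.2 allows
jumps. It holds for any continuous $F$ when $r$ and $R$ have finite
$(1/s)$-variation: then $\mm$ is bounded,
$\int\|\mm(u+x)-\mm(u)\|^{1/s}du=O(|x|)$, and H\"older's inequality applies. In
particular, bounded variation gives $s=1/2$.

Let $\mathcal{P}$ be the class of stationary fields satisfying Assumptions
3.1--3.3 with given $s,\chi,A,(A_q)$. Writing $D=D(Y)$ and $V=V(Y)$, define
\begin{gather*}
\Upsilon=(Z-r(Y))(Z-r(Y))^T-V,\qquad
\mathcal{M}(B)=\E\big[D(BV+VB^T)+(BV+VB^T)D\big],\\
\dot\Pi(x)=\frac{d}{dt}\Big|_{t=0}
\big[(1-t)\Sigma+t(x-\E X)(x-\E X)^T\big]^{-1/2}\Sigma^{1/2},\\
\Xi(X,Y)=D^2-\Gamma-D\Upsilon-\Upsilon D-\mathcal{M}(\dot\Pi(X)).
\end{gather*}
Here $\mathcal{M}$ is a fixed linear map on $d\times d$ matrices, and $\Xi$ is
centered.

\begin{theorem}\label{upper}
Under Assumptions 3.1--3.5, uniformly over $\mathcal{P}$,
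\[
\widehat\Gamma_\bn-\Gamma=O_p\Big(\frac1{\sqrt n}\Big)+O_p(b^{2s})
+O_p\Big(\frac{\chi(\ell)}{nb}\Big).
\]
If $\ell=o(n_1)$, the first term can be replaced by
$n^{-1}\sum_{\bi\in\mathcal{I}_\bn}\Xi(W_\bi)+o_p(n^{-1/2})$.
\end{theorem}

Let $\tau_j$ and $\widehat\tau_j$ be unit eigenvectors for the $j$th largest
eigenvalues of $\Gamma$ and $\widehat\Gamma_\bn$, with
$\widehat\tau_j^T\tau_j\ge0$. The SAVE directions and their estimators are
$\beta_j=\Sigma^{-1/2}\tau_j$ and
$\widehat\beta_j=\widehat\Sigma^{-1/2}\widehat\tau_j$.

\begin{corollary}\label{clt}
Let Assumptions 3.1--3.5 hold with $\ell=\lfloor n_1/\log n_1\rfloor$, and
suppose that either

(i) $s=1/2$ and $b=n^{-1/2}\max\{\chi(\ell)^{1/2},1/\log n\}$; or

(ii) $\chi(t)=O(t^{-\theta})$, $s>\max\{\frac14,\frac L{2L+4\theta}\}$ and
$b=n^{-c_1}$ with $\frac1{4s}<c_1<\min\{1,\frac12+\frac\theta L\}$.

\noindent Then $\sqrt n(\widehat\Gamma_\bn-\Gamma)$ converges in law to a centered
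Gaussian matrix, with covariance
$\lim n^{-1}\Cov(\sum_{\bi\in\mathcal{I}_\bn}\mathrm{vec}\,\Xi(W_\bi))$. If the
$N$ largest eigenvalues of $\Gamma$ are simple,
$\sqrt n(\widehat\beta_j-\beta_j)_{j\le N}$ also has a centered Gaussian limit.
\end{corollary}

In the next two statements, $A_q\ge(d+1)^{q/2}$ and $A$ is at least a constant
depending only on $d$.

\begin{theorem}\label{lower}
Let $\epsilon>0$ and
$\varrho_\bn=n^{-1/2}+\big(\chi(2\|\bn\|)/n\big)^{2s/(2s+1)}+n^{-2s-\epsilon}$.
For some $c>0$,
\[
\liminf\ \inf_{\widetilde\Gamma}\ \sup_{\mathcal{P}}\
\mathbb{P}\big(\|\widetilde\Gamma-\Gamma\|\ge c\varrho_\bn\big)\ge\frac14,
\]
the infimum being over all estimators. This remains true if $\mathcal{P}$ is
restricted to bounded predictors and to model \eqref{model} with $N=1$.
\end{theorem}

\begin{corollary}\label{minimax}
(i) If $s>1/4$ and $\chi(t)=O(\chi(2t))$, the minimax rate in probability over
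$\mathcal{P}$ is $n^{-1/2}+(\chi(\|\bn\|)/n)^{2s/(2s+1)}$.

(ii) Let $\chi(t)=(1+t)^{-\theta}$ with $\theta>0$, let $n_1=O(\min_ln_l)$, and put
\[
\kappa=\min\Big\{\frac12,\ 2s,\ \frac{2s}{2s+1}\Big(1+\frac\theta L\Big)\Big\}.
\]
If $\kappa<2s$, the minimax rate is $n^{-\kappa}$. If $\kappa=2s$, it lies between
$n^{-\kappa-\epsilon}$ and $n^{-\kappa+\epsilon}$ for every $\epsilon>0$.

All the upper bounds are attained by \eqref{est} for suitable $b,\ell,M$.
\end{corollary}

So root-$n$ estimation is impossible when $s<\max\{1/4,L/(2L+4\theta)\}$. For
$\kappa=2s$ only the exponent is determined. The optimal tuning depends on $s$
and $\chi$, and the lower bound concerns the matrix $\Gamma$, not the EDR space.
Our last result gives the comparison with \cite{ANO}.

\begin{proposition}\label{compare}
Suppose that $Z$ is bounded, that $Y$ has a positive density $f$, that $f$, $fr$
and $fR$ have bounded derivatives of some order $k\ge3$, and that
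\[
\E\big[(\|R(Y)\|^2+\|r(Y)\|^4)\one_{\{f(Y)\le e_n\}}\big]=O(n^{-1/2})
\]
for some $e_n\ge n^{-1/6}$. Then Assumption 3.2 holds with $s=1/3$.
\end{proposition}

These hypotheses follow from Assumptions 3.3--3.5 of \cite{ANO} as soon as
$\phi_n/e_n\to0$. In that setting Corollary \ref{clt} gives root-$n$ normality
for all $\theta>L/4$.

\section{Proofs}

\subsection{Preliminary results}

In Sections 4.1 and 4.2, the constants $C,c>0$ depend only on $d,L,K,M,\gamma$
and $\mathcal{P}$, and $\min_ln_l$ is large. The variables $U_\bi=F(Y_\bi)$ are
uniform and almost surely ordered like the $Y_\bi$'s, so we replace $Y_\bi$ by
$U_\bi$. Let $P$ be the law of $(Z,U)$. A \emph{monomial} is a monomial $\xi(z)$
of degree $0$, $1$ or $2$. For an interval $I$, $\int_I$ means integration over
$\{u\in I\}$, and $\osc_I$ is the oscillation on $I$. Total variation is denoted
by $\TV$. We put
\begin{gather*}
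\eta=(nb)^{-1/2}\le n^{-\gamma/2},\qquad \cW(u)=[u-2b,u+2b],\qquad
\bar\xi(z)=1+\|z\|^2,\\
\bar m(u)=\E(\bar\xi(Z)|U=u)\one_{(0,1)}(u),\qquad
\lambda(I)=\int_I\bar m(u)\,du.
\end{gather*}
We write $T\prec a$ if $\|T\|_{L^q}\le C_{q,\epsilon}n^\epsilon a$ for all
$q\ge1$ and $\epsilon>0$. This relation is stable under products, and under maxima
of polynomially many variables satisfying it uniformly. For example,
$\max_{\mathcal{I}_\bn}\bar\xi(Z_\bi)\prec1$. The letter $H$ denotes any function
on $[0,1]$ of the form $H(u)=C(1+b^{-1}\int_{\cW(u)}\bar m^2)^C$. Jensen's
inequality gives $\|H\|_{L^q}\le C_q$, and H\"older's gives $\sup H\prec1$.

The first lemma gathers known results. Part (i) is due to Bradley \cite{B93} and
says that the field is $\rho^*$-mixing. Given (i), part (ii) is the Rosenthal
inequality of \cite{PG,UP}, and (iii) is in \cite{B92} and
\cite[Theorem 3.1]{Tone}.

\begin{lemma}\label{known}
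Let the stationary field satisfy Assumption 3.3.

(i) If $f\in L^2(\cB(S))$ and $f'\in L^2(\cB(S'))$ with $S,S'$ disjoint, then
\[
|\Cov(f,f')|\le2\pi\chi(\dist(S,S'))\,(\Var f\,\Var f')^{1/2}.
\]

(ii) For $q\ge2$ and finitely many centered variables $f_\bi=f_\bi(W_\bi)$,
\[
\E\Big|\sum f_\bi\Big|^q\le
C_q\Big[\sum\E|f_\bi|^q+\Big(\sum\E f_\bi^2\Big)^{q/2}\Big].
\]

(iii) If $f(W_\bi)$ is centered and square integrable, the variance of
$n^{-1/2}\sum_{\mathcal{I}_\bn}f(W_\bi)$ has a finite limit, and this sum converges
in law to the centered normal law with that variance.
\end{lemma}

Fix an integer $q_0$ with $2\pi\chi(q_0)\le1/2$. A set of sites is
\emph{separated} if its points are at mutual distances at least $q_0$. The next
lemma is an inequality of Efron--Stein type \cite{ES}. Its proof extends to
polynomials the random splitting device used for sums in \cite{B92}.

\begin{lemma}\label{es}
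Let $T=\sum_{e\subset S}h_e$, where $S$ is finite and separated and
$h_e\in L^2(\cB(e))$. Put $T_\sigma=\sum_{e\supset\sigma}h_e$. Then
$\Var T\le3\sum_{\emptyset\ne\sigma\subset S}\E T_\sigma^2$.
\end{lemma}

\pf For $x\in\{-1,1\}^S$ let
\[
T(x)=\sum_eh_e\prod_{\bi\in e}(1+x_\bi)
=\sum_\sigma T_\sigma\prod_{\bi\in\sigma}x_\bi .
\]
It involves only the sites where $x_\bi=1$. Hence, by Lemma \ref{known}(i),
$\Cov(T(x),T(-x))\le\frac14(\Var T(x)+\Var T(-x))$. Averaging over $x$ gives
$\sum_\sigma(-1)^{|\sigma|}\Var T_\sigma\le\frac12\sum_\sigma\Var T_\sigma$. So the
sum of the variances over even $|\sigma|$ is at most three times their sum over odd
$|\sigma|$. Finally, $T_\emptyset=T$. \fin

\begin{lemma}\label{jack}
Let $\Lambda$ be a $k$-linear form, $0\le k\le M$, and let
$\Delta_E=|E|^{-1}\sum_{a\in E}\Delta_a$. Then
\[
\sum_Ew_E\Lambda(\Delta_E,\dots,\Delta_E)=\frac{(M-k)!}{M!}
\sum_{a_1,\dots,a_k\ \mathrm{distinct}}\Lambda(\Delta_{a_1},\dots,\Delta_{a_k}).
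\]
In particular, $\sum_Ew_E=1$.
\end{lemma}

\pf If $a_1,\dots,a_k$ take $\nu$ distinct values, the coefficient of
$\Lambda(\Delta_{a_1},\dots,\Delta_{a_k})$ on the left is
$\frac1{M!}\sum_j\binom{M-\nu}j(-1)^{M-\nu-j}(\nu+j)^{M-k}$. The sum is a
difference of order $M-\nu$ of a monic polynomial of degree $M-k$. It equals $0$
if $\nu<k$ and $(M-k)!$ if $\nu=k$. \fin

\begin{lemma}\label{local}
Let $Q$ be the empirical measure of $(Z_\bi,U_\bi)$ over a set of at least $cn$
sites of $\mathcal{I}_\bn$, let $\Delta=Q-P$, and let $\xi$ be a monomial. For
$1/n\le w\le1$,
\[
\sup_{|I|\le w}\int_I\bar\xi\,d(Q+P)\prec w
\qquad\text{and}\qquad
\sup_f\Big|\int f(u)\xi(z)\,d\Delta\Big|\prec b\eta,
\]
where $f$ ranges over the functions that are supported by an interval of length
$4b$ and satisfy $\|f\|_\infty+\TV(f)\le1$.
\end{lemma}

\pf For $|I|\le3w$, H\"older's inequality gives $\int_I\bar\xi^q\,dP\prec w$ for
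each $q$. As $nw\ge1$, Lemma \ref{known}(ii) yields
$|\int_I\xi\,d\Delta|\prec(w/n)^{1/2}\le w$, and likewise for $\bar\xi$. The same
holds for the maximum over intervals with endpoints in $n^{-1}\mathbb{Z}$. The
first claim follows by monotonicity. Any interval differs from a grid interval by
two pieces of length at most $1/n$. Hence
$\sup_{|I|\le4b}|\int_I\xi\,d\Delta|\prec(b/n)^{1/2}+1/n\le2b\eta$, and integration
by parts gives the second claim. \fin

The following lemma is the key step.

\begin{lemma}\label{multi}
Let $2\le k\le M$ and let $h$ be a measurable function on $[0,1]^k$. Assume that,
for all $j\ne j'$, as a function of $u_j$ alone, $h$ vanishes outside
$\cW(u_{j'})$ and satisfies
\begin{equation}\label{h1}
|h|\le b^{1-k}H(u_{j'}),\qquad
\osc_Ih\le b^{-k}H(u_{j'})\,\lambda(I\cap\cW(u_{j'}))
\end{equation}
for every interval $I$ containing none of the other arguments. If $k=2$, assume
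also that, for all intervals $I$,
\begin{equation}\label{h2}
\osc_Ih(\cdot,u)\le\phi(u)\one_I(u)+b^{-2}H(u)\lambda(I\cap\cW(u)),
\quad\text{where }\ \E[\bar\xi(Z)^2\phi(U)^2]\le Cb^{s-2}.
\end{equation}
Let $Q_1,\dots,Q_k$ be the empirical measures of distinct strips, let
$\Delta_j=Q_j-P$, and let $T=\int h\prod_j\xi_j(z_j)\,d\Delta_j(z_j,u_j)$ for
monomials $\xi_j$. Then
\[
\Var T\prec\eta^2/n,\qquad|\E T|\le C\chi(\ell)\eta^2+C/n .
\]
\end{lemma}

\pf Split each strip into its classes modulo $q_0\mathbb{Z}^L$. By
multilinearity, $T$ is a convex combination of the same expressions built on these
classes. So we may suppose that $Q_j$ is the empirical measure of a set $S_j$ of at
least $cn$ sites, that the $S_j$'s are at distances at least $\ell$ from each
other, and that their union is separated.

By \eqref{h1}, the supremum of $|h|$ and the total variation of $h$ in any one
variable are uniformly $\prec b^{1-k}$. Lemma \ref{local} gives the following
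rule, which holds uniformly in the fixed arguments. Once one argument is fixed,
integrating another one against $\xi_j\,d\Delta_j$ costs a factor $\prec b$. The
first such integration costs only $\prec b\eta$, by the bound on the variation.

\step{Control of the variance} Expand each
$\Delta_j=|S_j|^{-1}\sum_{\bi\in S_j}\delta_{(Z_\bi,U_\bi)}-P$. This puts $T$ in
the form of Lemma \ref{es}. Only the sets $\sigma$ with at most one site in each
$S_j$ contribute, and $T_\sigma$ is obtained from $T$ by replacing $\Delta_j$ with
$|S_j|^{-1}\delta_{(Z_\bi,U_\bi)}$ whenever $\bi\in\sigma\cap S_j$. It vanishes
unless the $U_\bi$, $\bi\in\sigma$, are within $2b$ of each other. The number of
such sets of size $\nu$ is $\prec n(nb)^{\nu-1}$. By the rule,
$|T_\sigma|\prec b(nb)^{-\nu}$, with an extra factor $\eta$ if $\nu=1$. Therefore
$\sum_{|\sigma|=\nu}T_\sigma^2$ is $\prec\eta^2/n$ for $\nu=1$ and
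$\prec\eta^{2\nu-2}/n$ for $\nu\ge2$. This proves the first claim.

\step{Decomposition of the mean} Write $T=\int G(u)\xi_1(z)\,d\Delta_1$, where the
random function $G$ depends only on $S_2,\dots,S_k$. Define $G_\sigma$ from $G$ as
above, for nonempty $\sigma\subset S_2\cup\dots\cup S_k$. Let $\mathcal{D}_j$ be
the partition of $[0,1)$ into intervals of length $2^{-j}$, and let $\pi_j$ be
Lebesgue averaging over its cells. Put $j_0=\lceil\log_2(1/b)\rceil$ and
$J=\lceil8\log_2n\rceil$. Then $\pi_J=\sum_{j=j_0}^Jd_j$, where $d_{j_0}=\pi_{j_0}$
and $d_j=\pi_j-\pi_{j-1}$ for $j>j_0$. Set
\[
\cV_j(f)=\sum_{I\in\mathcal{D}_j}(\osc_If)^2\quad(j\ge j_0),\qquad
\cV_{j_0-1}(f)=\|f\|_\infty^2 .
\]
The function $d_jf$ has a constant value $d_jf(I)$ on each $I\in\mathcal{D}_j$, and
$\sum_Id_jG_\sigma(I)^2\le C\cV_{j-1}(G_\sigma)$. For $j=j_0$, this uses that
$G_\sigma$ is supported by an interval of length $4b$. Moreover
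$\sum_I\Var\int_I\xi_1\,d\Delta_1\le C/n$ by Lemma \ref{known}(ii). We apply Lemma
\ref{known}(i) on each cell, then the Cauchy--Schwarz inequality, and then Lemma
\ref{es} to each $d_jG(I)$. This gives
\begin{equation}\label{level}
\Big|\E\int d_jG\,\xi_1\,d\Delta_1\Big|\le\frac{C\chi(\ell)}{\sqrt n}
\Big(\sum_\sigma\E\cV_{j-1}(G_\sigma)\Big)^{1/2}.
\end{equation}
The remainder $\mathcal{R}=\int(G-\pi_JG)\xi_1\,d\Delta_1$ satisfies
\[
|\mathcal{R}|\le\sum_{I\in\mathcal{D}_J}(\osc_IG)
\Big(2\lambda(I)+\int_I\bar\xi\,d\Delta_1\Big).
\]
Here $\lambda(I)\le C|I|^{1/2}\le Cn^{-4}$, and
$\TV(G)\prec b^{1-k}b^{k-2}=1/b$. The same covariance bound therefore gives
\begin{equation}\label{rem}
\E|\mathcal{R}|\le\frac Cn+\frac{C\chi(\ell)}{\sqrt n}\big(\E\cV_J(G)\big)^{1/2}.
\end{equation}

\step{Control of the mean for $k\ge3$} If $|\sigma|=\nu$, both $\TV(G_\sigma)$ and
$\|G_\sigma\|_\infty$ are $\prec(nb)^{-\nu}$. If $\nu=1$, at least one integration
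remains, so $\|G_\sigma\|_\infty\prec\eta/(nb)$. As
$\cV_{j-1}(f)\le2\|f\|_\infty(\|f\|_\infty+\TV(f))$, counting the sets $\sigma$ as
before gives $\sum_\sigma\cV_{j-1}(G_\sigma)\prec n\eta^5$, uniformly in $j$.

Now let $u,u'\in I\in\mathcal{D}_J$. Split the integral defining $G(u)-G(u')$
according to the first index $j\ge2$ for which $u_j\in I$. By \eqref{h1}, the part
with no such index is $\prec b^{-2}n^{-4}\le\eta^3$. In each other part, the
integrand still has variation $\prec b^{1-k}$ in a third variable, and the
integration over $u_j\in I$ costs $\prec1/n$ by Lemma \ref{local}. So this part is
$\prec b^{1-k}\cdot b\eta\cdot b^{k-3}/n=\eta^3$. Hence
$\cV_J(G)\le\TV(G)\max_I\osc_IG\prec\eta^3/b=n\eta^5$.

Summing \eqref{level} over the $O(\log n)$ levels and adding \eqref{rem}, we get
$|\E T|\le C_\epsilon n^\epsilon\chi(\ell)\eta^{5/2}+C/n$ for all $\epsilon>0$.
Taking $\epsilon=\gamma/4$ proves the claim.

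\step{Control of the mean for $k=2$} Now
$G_{\{\bi\}}=|S_2|^{-1}\xi_2(Z_\bi)h(\cdot,U_\bi)$. By \eqref{h1}, the right side
of \eqref{level} is at most $C\chi(\ell)/(nb)$ for $j=j_0$. For $j>j_0$, use
\eqref{h2} and the Cauchy--Schwarz bound
$\sum_{I\in\mathcal{D}_{j-1}}\lambda(I\cap\cW(u))^2\le2^{-j}bH(u)$. The right side
of \eqref{level} is then at most
\[
C\chi(\ell)\,n^{-1}\big(b^{s/2-1}+2^{-j/2}b^{-3/2}\big).
\]
Since $b^{s/2}\log n$ is bounded, the sum over $j_0<j\le J$ is at most
$C\chi(\ell)/(nb)$. Finally, for $I\in\mathcal{D}_J$,
\[
\osc_IG\le\int_I\phi\bar\xi\,d(Q_2+P)+b^{-2}\lambda(I)\int H\bar\xi\,d(Q_2+P).
\]
By the Cauchy--Schwarz inequality and Lemma \ref{known}(ii), the first term has
second moment at most $C(|I|+1/n)\int_I\phi^2\bar\xi^2\,dP$. So
$\E\cV_J(G)\le C/(nb^2)+Cb^{-4}n^{-4}\le C/(nb^2)$, and \eqref{rem} completes the
proof. \fin

The last lemma serves for the lower bound. For $e\subset\{1,\dots,k\}$, put
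\[
\Theta_{k,e}(\mu)=\int_{0<t_1<\dots<t_k<1}\prod_{j\in e}\mu(t_j)\,dt_1\cdots dt_k .
\]

\begin{lemma}\label{deck}
For each $k_0\ge1$, there are functions $\mu_0,\mu_1:[0,1]\to[-1,1]$ of bounded
variation and with zero integral such that $\int\mu_0^2\ne\int\mu_1^2$, while
$\Theta_{k,e}(\mu_0)=\Theta_{k,e}(\mu_1)$ for all $k\le k_0$ and all $e$.
\end{lemma}

\pf The $L^2$-gradient of $\Theta_{k,e}$ at $\mu$ is a continuous function of $t$,
being a sum of products of iterated integrals over $(0,t)$ and $(t,1)$. Among
functions of bounded variation, choose $\mu_0$ maximizing the dimension $\nu$ of
the span of these gradients for $k\le k_0$. Select $\nu$ functionals whose
gradients at $\mu_0$ are independent. Independence persists under small uniform
perturbations, so we may suppose that $\mu_0$ has a jump at $1/2$.

Then $\mu_0$ and the $\nu$ gradients span a space of dimension $\nu+1$. By the
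implicit function theorem, this space contains a regular curve through $\mu_0$ on
which the selected functionals are constant. By maximality of $\nu$, their
gradients span all the others near $\mu_0$, so every $\Theta_{k,e}$ is constant on
the curve. The tangent at $\mu_0$ is nonzero and orthogonal to the $\nu$ gradients,
hence not orthogonal to $\mu_0$. So the curve contains a point $\mu_1$ with
$\int\mu_1^2\ne\int\mu_0^2$. Subtracting the common mean and multiplying by a small
constant preserves these properties. \fin

\subsection{Proof of Theorem \ref{upper}}

Let $Q_E$ be the empirical measure of $(Z_\bi,U_\bi)_{\bi\in B_E}$. Put
$\Delta_E=Q_E-P$ and $\Delta_*=\Delta_{\{1,\dots,M\}}$. The strips have equal
sizes, so $\Delta_E$ is the average of the $\Delta_{\{a\}}$, $a\in E$. Fix
monomials $\xi_1,\dots,\xi_p$ with $1\le p\le4$. Let $m_1,\dots,m_p$ be the
corresponding coordinates of $\mm$, and let $m_0=\one_{(0,1)}$. Define
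\begin{gather*}
\Phi_E=\int\prod_{a=1}^p\Big[\int\frac1bK\Big(\frac{F_E(u_a)-F_E(t)}b\Big)
\xi_a(z_a)\,dQ_E(z_a,u_a)\Big]dQ_E(z,t),\\
\vartheta=\int\prod_{a=1}^pm_a(u)\,du,\qquad
\psi(z,u)=\prod_{a=1}^pm_a(u)
+\sum_{a=1}^p\big(\xi_a(z)-m_a(u)\big)\prod_{a'\ne a}m_{a'}(u).
\end{gather*}
We first prove that
\begin{equation}\label{scalar}
\widehat\vartheta:=\sum_Ew_E\Phi_E=\vartheta+\int\psi\,d\Delta_*
+o_p(n^{-1/2})+O_p\big(b^{2s}+\chi(\ell)\eta^2\big).
\end{equation}

\step{Expansion of $\Phi_E$} With
$\iota(t,u,v)=\one_{\{v\le u\}}-\one_{\{v\le t\}}$, we have
\[
F_E(u)-F_E(t)=u-t+\int\iota(t,u,v)\,d\Delta_E(z,v).
\]
By Lemma \ref{local}, $\zeta:=b^{-1}\max_E\sup_{|I|\le2b}|\int_Id\Delta_E|\prec\eta$.
So $\zeta\le1$ with probability tending to one. On this event, $|u-t|>2b$ implies
$|F_E(u)-F_E(t)|\ge b$, and only the values $u_a\in\cW(t)$ contribute to $\Phi_E$.

Apply Taylor's formula of total order $M-5$ to the product of the kernels, at the
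point $((u_a-t)/b)_{a\le p}$. The remainder contributes at most
\[
C\zeta^{M-4}\sup_t\Big(\frac1b\int_{\cW(t)}\bar\xi\,dQ_E\Big)^p\prec\eta^{M-4},
\]
which is $o_p(n^{-1/2})$ because $\gamma(M-4)>1$. The other terms are integrals of
$\mathcal{K}\prod_a\xi_a(z_a)$, where
\begin{equation}\label{kernel}
\mathcal{K}=\prod_{a=1}^p\Big[\frac1{l_a!\,b^{1+l_a}}
K^{(l_a)}\Big(\frac{u_a-t}b\Big)\prod_{i=1}^{l_a}\iota(t,u_a,v_{a,i})\Big],
\qquad\sum_al_a\le M-5.
\end{equation}
The variables $v_{a,i}$ are integrated against $\Delta_E$, and $t,u_1,\dots,u_p$
against $Q_E=P+\Delta_E$. Expand the latter measures, and call a variable
\emph{free} if it is integrated against $\Delta_E$. The non-free variables are
integrated against $m_0(t)\,dt$ or $m_a(u_a)\,du_a$. Carrying out these
integrations leaves a deterministic kernel $h$ in the $k\le M$ free variables.

We have thus obtained finitely many $k$-linear forms evaluated at
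$(\Delta_E,\dots,\Delta_E)$. By Lemma \ref{jack}, the weights $w_E$ replace each of
them by its average over $k$-tuples of distinct strips.

\step{Control of the term with $k=0$} This term equals
$\E\int m_0(t)\prod_am_a(t+b\omega_a)\,dt$, where the $\omega_a$ are independent
with density $K$. Expand the product in the increments $m_a(t+b\omega_a)-m_a(t)$.
The term with no increment is $\vartheta$. An integrand with two or more increments
is bounded by
\[
C\sum_a\big(1+\|\mm(t)\|+\|\mm(t+b\omega_a)\|\big)^2\|\mm(t+b\omega_a)-\mm(t)\|^2,
\]
so it contributes $O(b^{2s})$ by Assumption 3.2. Put
$f=m_0\prod_{a'\ne a}m_{a'}$. By the symmetry of $K$, the term containing only the
$a$th increment equals
\[
-\frac12\,\E\int\big(m_a(t+b\omega_a)-m_a(t)\big)\big(f(t+b\omega_a)-f(t)\big)\,dt .
\]
Since $m_0m_{a'}=m_{a'}$, the function $f$ is a product of at most three
coordinates of $\mm$, and the same bound applies. The term with $k=0$ is therefore
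$\vartheta+O(b^{2s})$.

\step{Control of the terms with $k=1$} Let $u\in(0,1)$ be the value of the free
variable. Then $h(u)$ is the integral over $i\le5$ real variables of a kernel
bounded by $Cb^{-i}$ and supported by $\cW(u)^i$, multiplied by
$m_0(t)\prod_am_a(u_a)$. We \emph{freeze} this product, that is, we replace it by
$\prod_am_a(u)$. By telescoping, the error is at most
\[
\Omega_1(u)=C\,\Omega(u)\big(\bar m(u)+H(u)\big)^4,\qquad
\Omega(u)=\frac1b\int_{\cW(u)}\|\mm(v)-\mm(u)\|\,dv .
\]
Assumption 3.2 gives $\|\Omega\|_{L^2}\le Cb^s$, and $\Omega\le C(\bar m+H)$. By
the Cauchy--Schwarz inequality,
\begin{equation}\label{freeze}
\E[\bar\xi(Z)^2\Omega_1(U)^2]\le Cb^s .
\end{equation}
By Lemma \ref{known}(ii), freezing changes the term by $O_p(b^{s/2}n^{-1/2})$.

The frozen integrand is $\prod_am_a$ if $t$ is the free variable, and
$\xi_a\prod_{a'\ne a}m_{a'}$ if $u_a$ is. If $v_{a,1}$ is the free variable, it is
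$-\prod_{a'}m_{a'}$, because $\int_\R\iota(t,t+x,v)\,dt=x$ and
$\int b^{-2}K'(x/b)\,x\,dx=-1$. These integrands add up to $\psi$. The terms with
$k=1$ thus give $\int\psi\,d\Delta_*+o_p(n^{-1/2})$.

\step{Control of the terms with $k\ge2$} We check the hypotheses of Lemma
\ref{multi}. Let $k'$ be the number of variables in \eqref{kernel}. Then
$|\mathcal{K}|\le Cb^{1-k'}$, and $\mathcal{K}$ vanishes unless all variables are at
distance less than $b$ from $t$. In each variable, $\mathcal{K}$ is
$Cb^{-k'}$-Lipschitz on intervals containing no other variable. Since
$\lambda(\cW(u))\le bH(u)$, the support condition and the first bound in \eqref{h1}
follow.

Next, move one free variable in an interval $I\subset[0,1]\cap\cW(u_{j'})$ that
contains no other free variable. The configurations with no non-free variable in
$I$ change $h$ by at most $b^{-k}H(u_{j'})|I|$. The others change it by at most
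$b^{-k}H(u_{j'})\lambda(I)$. As $|I|\le\lambda(I)$, this proves \eqref{h1}.

For $k=2$, the same argument covers all intervals, so that \eqref{h2} holds with
$\phi=0$, unless the two free variables occur in the same indicator. This happens
only if $l_a=1$ for some $a$, the other $l_{a'}$ vanish, and the free pair is
$(v_{a,1},u_a)$ or $(v_{a,1},t)$. Denote this pair by $(v,u)$. Then $h$ is a
continuous function plus $\pm\one_{\{v\le u\}}\phi_0(u)$. Here $\phi_0$ is the
continuous function obtained by integrating
\[
b^{-p-1}K'\Big(\frac{u_a-t}b\Big)\prod_{a'\ne a}K\Big(\frac{u_{a'}-t}b\Big)\;
m_0(t)\prod_{a'=1}^pm_{a'}(u_{a'})
\]
over the $p$ non-free variables. Its frozen version is zero, since $\int K'=0$. So
$b|\phi_0|\le\Omega_1$, and \eqref{freeze} gives \eqref{h2} with $\phi=|\phi_0|$.

By Lemma \ref{multi}, each term with $k\ge2$ is
$O(\chi(\ell)\eta^2)+o_p(n^{-1/2})$. This proves \eqref{scalar}.

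\step{Conclusion} We have $\widehat Z_\bi=\widehat\Pi(Z_\bi-\overline Z)$ with
$\widehat\Pi=\widehat\Sigma^{-1/2}\Sigma^{1/2}$. By Lemma \ref{known}(ii) and
Taylor's formula, $\overline Z=O_p(n^{-1/2})$ and
\[
\widehat\Pi-I_d=\frac1n\sum_{\bi\in\mathcal{I}_\bn}\dot\Pi(X_\bi)+O_p(1/n)
=O_p(n^{-1/2}).
\]
Expanding the square in $\widehat\Gamma_E$ and using $\sum w_E=1$, we get
$\widehat\Gamma_\bn=I_d+\sum_\nu c_\nu(\widehat\Pi,\overline Z)\widehat\vartheta_\nu$.
The sum is finite, the $c_\nu$ are matrix-valued polynomials, and the
$\widehat\vartheta_\nu$ are statistics as in \eqref{scalar}. The same expansion
gives, for all $(\Pi,z)$,
\[
I_d+\sum_\nu c_\nu(\Pi,z)\vartheta_\nu=\E\big[(I_d-\Pi V(Y)\Pi^T)^2\big].
\]
The derivative of the right side at $\Pi=I_d$ is $-\mathcal{M}$. Also,
$I_d+\sum_\nu c_\nu(I_d,0)\psi_\nu$ is the sum of $(I_d-R+rr^T)^2$ and of its
derivative with respect to $(r,R)$ in the direction $(Z-r,ZZ^T-R)$. This sum is
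$D^2-D\Upsilon-\Upsilon D$. Therefore
\[
\widehat\Gamma_\bn-\Gamma=\int(D^2-D\Upsilon-\Upsilon D)\,d\Delta_*
-\mathcal{M}(\widehat\Pi-I_d)+o_p(n^{-1/2})+O_p\big(b^{2s}+\chi(\ell)\eta^2\big).
\]
The integral is $O_p(n^{-1/2})$ by Lemma \ref{known}(ii), which proves the first
assertion. If $\ell=o(n_1)$, the strips contain $n'=n(1-o(1))$ sites. By the same
lemma, the averages over the strips and over $\mathcal{I}_\bn$ differ by a centered
variable of variance $O(1/n'-1/n)=o(1/n)$. This proves the second assertion. \fin

\subsection{Proof of Corollary \ref{clt}}

In case (i), $b=o(n^{-1/2})$ and $\chi(\ell)/(nb)\le(\chi(\ell)/n)^{1/2}$. In case
(ii), $n_1\ge n^{1/L}$ gives $\chi(\ell)=O(n^{-\theta/L}\log^\theta n)$. So
$b^{2s}+\chi(\ell)/(nb)=o(n^{-1/2})$ in both cases. Theorem \ref{upper}, Lemma
\ref{known}(iii) and the Cram\'er--Wold device give the joint asymptotic normality
of $\widehat\Gamma_\bn$ and $\widehat\Sigma$. An eigenvector for a simple eigenvalue
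is locally a smooth function of the matrix, so the delta method gives the last
claim. \fin

\subsection{Proof of Theorem \ref{lower}}

Let $\mu:\R\to[-1,1]$ vanish outside $[0,1]$ and satisfy
\begin{equation}\label{adm}
\int\mu=0,\qquad\int|\mu(u+x)-\mu(u)|^2\,du\le|x|^{2s}\quad(|x|\le1).
\end{equation}
Let $U$ be uniform and let $\zeta\in\{-1,1\}$ have conditional mean $\mu(U)$. Put
$X=(\sqrt{1+\zeta}\,\omega_1,\omega_2,\dots,\omega_d)^T$, where the $\omega_j$ are
fair signs, independent of each other and of $(U,\zeta)$. Let $Y$ be a strictly
increasing function of $U$; in the first two steps, $Y=U$. Then $\E X=0$,
$\Sigma=I_d$, $r=0$ and $R=I_d+\mu(U)e_1e_1^T$, where $e_1$ is the first basis
vector. Hence
\[
\Gamma=\Big(\int\mu^2\Big)e_1e_1^T .
\]
Assumptions 3.1 and 3.2 hold, and so does \eqref{model} with $N=1$. It suffices to
treat the three terms of $\varrho_\bn$ separately. Let
$\varphi(u)=\frac12\sin(2\pi u)\one_{[0,1]}(u)$.

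\step{The term $n^{-1/2}$} Take independent observations with $\mu=\varphi/2$ or
$\mu=(1/2+cn^{-1/2})\varphi$. Both satisfy \eqref{adm}. The Kullback divergence
between the two samples is $O(c^2)$, so their total variation distance is at most
$1/2$ for small $c$. The two matrices differ by at least $cn^{-1/2}/8$, and the
two-point bound applies.

\step{The term due to dependence} Suppose that $\chi_\bn=\chi(2\|\bn\|)>0$, and put
\[
J=\big\lceil(n/\chi_\bn)^{1/(2s+1)}\big\rceil,\qquad\delta^2=5^{-L}J^{-2s},\qquad
\varphi_k(u)=\varphi(Ju-k+1),\quad1\le k\le J.
\]
The functions $\alpha_l(j)=(2-|j|/n_l)_+$ and $\alpha_l'(j)=(1-|j|/n_l)_+$ are
positive definite on $\mathbb{Z}$, with sums $4n_l$ and $n_l$. Their difference is
$1$ for $|j|\le n_l$. Expand
$\prod_l(\alpha_l(i_l)-\alpha'_l(i_l))=c_0(\bi)-c_1(\bi)$, where $c_0$ gathers the
products with a plus sign and $c_1$ those with a minus sign. Then $c_0$ and $c_1$
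are nonnegative and positive definite on $\mathbb{Z}^L$. They vanish for
$\|\bi\|\ge2\|\bn\|$, their sums are at most $5^Ln$, and
\begin{equation}\label{match}
c_0(\bi-\bi')=1+c_1(\bi-\bi')\qquad(\bi,\bi'\in\mathcal{I}_\bn).
\end{equation}

Let $G_1,\dots,G_J$ be independent stationary Gaussian fields. Given these fields,
draw the $W_\bi$ independently as above, using
$\sum_k\varphi_k\sin G_k(\bi)$ in place of $\mu$ at site $\bi$. Under
$\mathbb{P}_*$, each $G_k$ has mean $0$ and covariance $\delta^2c_0$. Under
$\mathbb{P}_a$, $a\in\R^J$, it has mean $a_k$ and covariance $\delta^2c_1$. The
resulting fields are stationary. Their marginals correspond to $\mu=0$ and to
$\mu_a=e^{-\delta^2c_1(0)/2}\sum_k\varphi_k\sin a_k$, respectively.

We check Assumption 3.3. Sets at distance at least $2\|\bn\|$ are independent. So
it suffices to bound by $\chi_\bn$ the correlation of bounded functions $f,f'$ of
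disjoint finite sets of sites. Let $\bar f=\E(f|G)$, a smooth function of finitely
many $G_k(\bi)$. Its partial derivatives are $\E(fS_{k,\bi}|G)$, with the scores
\[
S_{k,\bi}=\frac{\zeta_\bi\,\varphi_k(U_\bi)\cos G_k(\bi)}
{1+\zeta_\bi\,\varphi_k(U_\bi)\sin G_k(\bi)} .
\]
Given $G$, these are centered. They are orthogonal, because different sites are
independent and the $\varphi_k$ have disjoint supports. Their second moments are at
most $1/J$. Bessel's inequality gives $\|\nabla\bar f\|^2\le\Var(f|G)/J$. The
covariance matrix of the $G_k(\bi)$ has operator norm at most $5^Ln\delta^2$. By the
Gaussian Poincar\'e inequality,
\[
\Var\bar f\le5^Ln\delta^2J^{-1}\Var f\le\chi_\bn\Var f .
\]
The same holds for $f'$, and $\Cov(f,f')=\Cov(\bar f,\bar f')$ by conditional
independence. This proves Assumption 3.3.

Now draw the $a_k$ independently from the centered normal law of variance
$\delta^2$. By \eqref{match}, the mixture of the $\mathbb{P}_a$ coincides with
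$\mathbb{P}_*$ on $\cB(\mathcal{I}_\bn)$. Since $J\to\infty$ and $\delta\to0$, with
probability tending to one we have $\sum_ka_k^2\le2J\delta^2$ and
\[
\int\mu_a^2=\frac{e^{-\delta^2c_1(0)}}{8J}\sum_k\sin^2a_k\ge\frac{\delta^2}{16}.
\]
On this event, the second integral in \eqref{adm} is at most
\[
\min\{4\|\mu_a\|_{L^2}^2,\ x^2\|\mu_a'\|_{L^2}^2\}
\le\delta^2\min\{1,\pi^2J^2x^2\}\le|x|^{2s},
\]
so $\mathbb{P}_a\in\mathcal{P}$. The event $\{\|\widetilde\Gamma\|\ge\delta^2/32\}$
has the same probability under $\mathbb{P}_*$ and under the mixture. Hence
$\sup_{\mathcal{P}}\mathbb{P}(\|\widetilde\Gamma-\Gamma\|\ge\delta^2/32)\ge1/2-o(1)$.
As $\delta^2$ has the order $(\chi_\bn/n)^{2s/(2s+1)}$, this is the required bound.

\step{The term $n^{-2s-\epsilon}$} Let $J=\lceil n^{1+\epsilon}\rceil$ and
$k_0>1/\epsilon$, and take $\mu_0,\mu_1$ from Lemma \ref{deck}. Under hypothesis
$j\in\{0,1\}$, the observations are independent, with
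$\mu(u)=cJ^{-s}\mu_j(\{Ju\})$ on $[0,1]$, where $\{\cdot\}$ is the fractional part.
The second integral in \eqref{adm} is $O(c^2J^{-2s}\min\{1,J|x|\})$, so \eqref{adm}
holds for small $c$. The two matrices differ by a constant times $J^{-2s}$, hence
by at least a constant times $n^{-2s-\epsilon}$.

Outside an event of probability at most $J(n/J)^{k_0+1}=o(1)$, each of the $J$
periods contains at most $k_0$ of the $U_\bi$. Given the counts, the periods are
independent. In a period with $k$ points, the law of the $\zeta_\bi$, listed by
increasing $U_\bi$, is determined by the $\Theta_{k,e}(\mu_j)$. So the two laws of
$(X_\bi,\mathrm{rank}(U_\bi))_{\bi\in\mathcal{I}_\bn}$ are at total variation
distance $o(1)$.

It remains to reduce an arbitrary test to a function of these data. We use Ramsey's
theorem, in the manner of \cite{MSM}. Fix $\bn$, a test and $\epsilon'>0$. For
integers $y_1<\dots<y_\nu$, let $Y=y_{\lfloor\nu U\rfloor+1}+\{\nu U\}$. Replace
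$\mu$ by its averages over the cells of length $1/\nu$. This changes the law of the
sample by an amount that tends to $0$ as $\nu\to\infty$, and it makes the
fractional parts of the $Y_\bi$ uniform and independent of everything else. Average
the test over these fractional parts.

Colour each set of $n$ positive integers by the list of the values of the averaged
test, rounded to multiples of $\epsilon'$. The list runs over all assignments of
these integers to the sites and over the finitely many values of $(X_\bi)$. There
are finitely many colours, so there is an infinite set $y_1<y_2<\cdots$ whose
$n$-subsets all have the same colour. With this choice, the averaged test is within
$\epsilon'$ of a function of $(X_\bi,\mathrm{rank}(U_\bi))$, unless two integer parts
coincide. The latter event has probability at most $n^2/\nu$.

Let $\nu\to\infty$ and then $\epsilon'\to0$. We find that the supremum, over
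increasing transformations of $U$, of the sum of the two error probabilities of any
test is at least $1-o(1)$. Applying this to the test that selects the matrix nearer
to $\widetilde\Gamma$ ends the proof. \fin

\subsection{Proof of Corollary \ref{minimax}}

The lower bounds follow from Theorem \ref{lower}. For the upper bounds, apply
Theorem \ref{upper} with $\ell=\lfloor n_1/(2M)\rfloor$, so that
$\chi(\ell)=O(\chi(2\|\bn\|))$. In (i), take
$b=\max\{n^{-1/(4s)},(\chi(\ell)/n)^{1/(2s+1)}\}$. In (ii), take
$b=n^{-\kappa/(2s)}$ if $\kappa<2s$. If $\kappa=2s$, then $\theta/L\ge2s$, and
$b=n^{-1+\gamma}$ gives the bound $O_p(n^{-2s(1-\gamma)})$ for arbitrarily small
$\gamma$. In each case Assumption 3.5 holds for a suitable $\gamma$ and $M$. \fin

\subsection{Proof of Proposition \ref{compare}}

The functions $f$, $fr$ and $fR$ are integrable and have a bounded $k$th
derivative. By the Gagliardo--Nirenberg inequality, their second derivatives are
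bounded. A nonnegative function $h$ on $\R$ satisfies $h'^2\le2\|h''\|_\infty h$.
Apply this to $f$, and to $Cf$ plus any entry of $fr$ or $fR$. It follows that the
derivatives of $f$, $fr$ and $fR$ are $O(f^{1/2})$. Therefore, in the variable
$u=F(y)$, the function $f^{3/2}$ is Lipschitz and $\|\mm'\|\le Cf^{-3/2}$ on
$(0,1)$.

Let $e=n^{-1/6}$ and $|x|\le ce^{3/2}$ with $c$ small, and let $u,u+x\in(0,1)$. If
$f>e$ at one of these two points, then $f\ge e/2$ between them, and
$\|\mm(u+x)-\mm(u)\|^2\le Cx^2e^{-3}$. The other such pairs contribute to the
integral of Assumption 3.2 at most
\[
C\,\E\big[(\|r(Y)\|^2+\|R(Y)\|^2)\one_{\{f(Y)\le e\}}\big]\le Cn^{-1/4}=Ce^{3/2},
\]
by the Cauchy--Schwarz inequality. Pairs with one point outside $(0,1)$ contribute
$O(|x|)$. The integral is thus $O(x^2e^{-3}+e^{3/2}+|x|)$. For small $|x|$, choose
the region so that $e$ has the order $|x|^{4/9}$. This gives $O(|x|^{2/3})$. \fin

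\end{document}
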